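# Separable Control Lyapunov-Krasovskii Functionals and the Arithmetic of Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which nonlinear time-delay systems admit a control Lyapunov-Krasovskii functional of the separable form $V_1(\phi(0))+V_2(\phi)$, where $V_2$ is continuous and has a continuous invariant derivative. For a compact input set, a compact convex state set and any memory longer than the largest delay, we give a necessary and sufficient condition from which $V_2$ is eliminated. For discrete delays, it is a summation inequality on the group generated by the delays. In this setting, the possible sets of delay vectors at which a system admits such a functional are exactly the unions of rational cones. Every such union arises from a smooth scalar equation that is globally asymptotically stable for all delays. With one delay, $V_2$ can be replaced by a single integral whose integrand does not depend on the delay. With the two delays $1$ and $\sqrt2$, existence is undecidable for scalar polynomial equations, both on $[-1,1]$ and on the real line.

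## 1. Introduction

A control Lyapunov function turns stabilization into a pointwise inequality that is affine in the input. The inequality can be solved in closed form [1] or combined with a safety constraint. For time-delay systems, this role is played by control Lyapunov-Krasovskii functionals (CLKFs) [2, 3]. Ren, Jungers and Dimarogonas [4] base their Krasovskii approach to safe stabilization on functionals that are both smoothly separable [5] and invariantly differentiable [6]. These have the form $V_1(\phi(0))+V_2(\phi)$, and the input enters their derivative only through $V_1$. The term $V_2$ may depend on the whole history in a nonlinear and nonlocal way. Such a functional is assumed to be available in [4]. We ask when it exists, and how its existence depends on the delays.

The standard converse Lyapunov theorems, surveyed in [7], do not give functionals of this form. For linear systems and quadratic single-integral functionals, existence amounts to a Riccati inequality that does not contain the delay; see [8] for a recent treatment. Bliman [9] characterized strong delay-independent stability of linear systems by quadratic functionals of an augmented state. Stability of linear systems on rays of delays, and its sensitivity to rational dependence, were analyzed spectrally in [10, 11]. We know of no corresponding description for nonlinear systems, or for arbitrary $V_1$ and $V_2$ even when the system is linear.

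Our first contribution is an exact existence test for compact input sets and compact convex state sets, allowing an arbitrarily small amount of extra memory (Theorems 1 and 2). For discrete delays, the test involves only the integer relations among the delays, and it remains valid when more relations are imposed (Theorem 3). In particular, existence at one rationally independent delay vector implies existence at all delay vectors. For one delay, the whole class reduces to Krasovskii's form $V_1(\phi(0))+\int_{-\tau}^0W(\phi(\theta))d\theta$, with the same $V_1$ (Theorem 4). This reduction also holds globally if the dissipation rate is unbounded.

Our second contribution shows that, with several delays, nothing more can be said in general. Every set of delay vectors allowed by Theorem 3 occurs for a smooth scalar equation (Theorem 6). For instance, with two delays, a functional may exist exactly when their ratio belongs to an arbitrarily prescribed set of positive rationals. Moreover, no algorithm decides whether a scalar polynomial equation with delays $1$ and $\sqrt2$ has a CLKF in the sense of [4], with any fixed memory greater than $\sqrt2$ (Theorem 7). All the equations in these two theorems are stable for all delays, so the obstruction lies in the class of functionals.

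Several ingredients are classical. The constructions of $V_2$ start from Willems' available storage [12], whose discrete counterpart is the sub-action of ergodic optimization [13]. Two large delays have been interpreted as two space dimensions in pattern formation [14]. The link between the domino problem [15] and the minimal energy of a planar lattice system is also known; see [16].

Section 2 fixes the setting. Section 3 proves the existence tests, and Section 4 draws their consequences for the delays. Section 5 contains the realization and undecidability results. Linear examples are given in Section 6, and Section 7 concludes.

## 2. Problem Formulation

The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, $\#A$ is the cardinality of $A$, and gradients are row vectors. The state set $\mathbb X\subseteq\mathbb R^n$ is closed and convex, with the origin in its interior. Let $\mathcal C_a$ be the set of continuous maps $[-a,0]\to\mathbb X$, with the supremum norm $\|\cdot\|$. We write $x_t(\theta):=x(t+\theta)$, the length of the segment being clear from the context. Every nondecreasing $\beta:(0,\infty)\to(0,1]$ lies strictly above a class $\mathcal K$ function, namely

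$$s\mapsto\tfrac12\int_0^s e^{-v}\beta(v)\,dv. \tag{1}$$

Consider the system

$$\dot x(t)=f(x_t)+g(x_t)u,\qquad u\in\mathbb U, \tag{2}$$

where $\mathbb U\subset\mathbb R^m$ is nonempty and compact. The functionals $f$ and $g$ depend on the history over $[-r,0]$ and are Lipschitz on bounded sets, and $f(0)=0$. Systems without input correspond to $g=0$. Such a system is *globally asymptotically stable* (GAS) if $|x(t)|\le\beta(\|x_0\|,t)$ for some $\beta\in\mathcal{KL}$ and all solutions.

A *leading function* is a $C^1$ function $V_1$ on $\mathbb R^n$ that lies between two class $\mathcal K_\infty$ functions of $|x|$. Given $V_1$, put

$$H(\phi):=\min_{u\in\mathbb U}\nabla V_1(\phi(0))\big(f(\phi)+g(\phi)u\big).$$

Since $\nabla V_1(0)=0$, we have

$$H(\phi)=0\quad\text{whenever }\phi(0)=0. \tag{3}$$

**Definition 1.** A continuous functional $V_2:\mathcal C_\Delta\to[0,\infty)$ has the *invariant derivative* $DV_2$ if $DV_2:\mathcal C_\Delta\to\mathbb R$ is continuous and, along every continuous curve $x$ in $\mathbb X$, the right derivative of $t\mapsto V_2(x_t)$ equals $DV_2(x_t)$.

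In this case $t\mapsto V_2(x_t)$ is continuously differentiable.

**Definition 2.** Let $\Delta\ge r$. The functional $V(\phi)=V_1(\phi(0))+V_2(\phi)$ is a *separable CLKF on $\mathbb X$ with memory $\Delta$ and rate $\alpha\in\mathcal K$* if

(i) $V_1$ is a leading function, $V_2$ has an invariant derivative, and $V_2(\phi)$ is bounded by a class $\mathcal K_\infty$ function of $\|\phi\|$;

(ii) for all $\phi\in\mathcal C_\Delta$,

$$H(\phi)+DV_2(\phi)\le-\alpha(|\phi(0)|). \tag{4}$$

It is *strict* if, for some $\gamma\in\mathcal K$, we also have $H(\phi)+DV_2(\phi)<-\gamma(V(\phi))$ for all $\phi\neq0$.

The CLKFs of [4, Definitions 7–9] are the strict separable CLKFs on $\mathbb R^n$ with locally Lipschitz $V_2$. Our necessary conditions use neither strictness nor the Lipschitz property. A separable CLKF remains one when $\mathbb X$ is made smaller.

**Remark 1.** A compact $\mathbb X$ can be regarded as a safe set. Under a feedback that achieves (4), solutions starting in $\mathcal C_\Delta$ with $V<\min_{\partial\mathbb X}V_1$ never leave $\mathbb X$. An unbounded closed input set is covered whenever (4) can be achieved on $\mathbb X$ with bounded inputs. □

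## 3. Existence of Separable Functionals

In this section, $V_2$ is first eliminated for the general system (2). The resulting condition is then made discrete for systems with finitely many delays.

### 3.1. A Test on Curves

Inequality (4) concerns all histories, so it can be integrated along curves that are not solutions.

**Theorem 1.** *Given a leading function $V_1$, consider the following statements.*

*(i) $V_1$ is the leading function of a separable CLKF on $\mathbb X$ with some memory.*

*(ii) There is $\alpha\in\mathcal K$ such that every compactly supported continuous $x:\mathbb R\to\mathbb X$ satisfies*

$$\int_{\mathbb R}\big[H(x_t)+\alpha(|x(t)|)\big]dt\le0. \tag{5}$$

*(iii) For every $\Delta>r$, $V_1$ is the leading function of a strict separable CLKF on $\mathbb X$ with memory $\Delta$.*

*Then (i) implies (ii), with the same rate. If $\mathbb X$ is compact, the three statements are equivalent. If moreover $\nabla V_1$ is Lipschitz on $\mathbb X$, then $V_2$ in (iii) can be chosen Lipschitz.*

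**Proof.** Along a compactly supported curve, $V_2(x_t)=V_2(0)$ for large $|t|$. Integrating (4) therefore gives (5). Since (iii) implies (i), it remains to derive (iii) from (ii) for compact $\mathbb X$.

Put $c(\phi):=H(\phi)+\alpha(|\phi(0)|)$ on $\mathcal C_r$. As $f+gu$ is bounded and $\nabla V_1(0)=0$, there are $\omega\in\mathcal K$ and $M>0$ with

$$|c(\phi)|\le\omega(|\phi(0)|)\le M.$$

There is also $L>0$ such that $|c(\phi)-c(\psi)|\le L\|\phi-\psi\|$ whenever $\phi(0)=\psi(0)$.

***Part 1:** the available storage.* For $\phi\in\mathcal C_r$, let

$$S(\phi):=\sup\int_0^Tc(x_t)\,dt,$$

where the supremum is over $T\ge0$ and continuous $x:[-r,T]\to\mathbb X$ with $x_0=\phi$. Taking $T=0$ gives $S\ge0$.

Join both ends of such a curve to the origin by straight segments of duration $\eta$, and extend it by zero. By (3) and (5),

$$0\ge-2\eta M-\int_{-r}^0\omega(|\phi(\theta)|)d\theta+\int_0^Tc(x_t)dt.$$

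Letting $\eta\to0$ yields

$$0\le S(\phi)\le\int_{-r}^0\omega(|\phi(\theta)|)d\theta. \tag{6}$$

By concatenation, every continuous curve in $\mathbb X$ satisfies

$$S(x_s)\ge\int_s^tc(x_v)dv+S(x_t),\qquad s\le t. \tag{7}$$

Next, let $x$ continue $\phi$, and let $\psi\in\mathcal C_r$. With $\Pi$ the Euclidean projection onto $\mathbb X$, continue $\psi$ by

$$y(t):=\Pi\big(x(t)+\max\{1-t/\eta,0\}(\psi(0)-\phi(0))\big),\qquad t\ge0.$$

Then $|y-x|\le\|\phi-\psi\|$ everywhere, $y(t)=x(t)$ for $t\ge\eta$, and $y_t=x_t$ for $t\ge r+\eta$. The integrals of $c$ along $x$ and $y$ thus differ by at most $2\eta M+rL\|\phi-\psi\|$. Letting $\eta\to0$ and exchanging $\phi$ and $\psi$ shows that $S$ is Lipschitz.

***Part 2:** smoothing.* Let $\varepsilon:=\Delta-r$. For $\phi\in\mathcal C_\Delta$ and $s\in[-\varepsilon,0]$, the segment $\phi_s$ belongs to $\mathcal C_r$. Define

$$\bar S(\phi):=\frac1\varepsilon\int_{-\varepsilon}^0\Big[S(\phi_s)-\int_s^0c(\phi_v)dv\Big]ds.$$

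This functional is continuous. Along any continuous curve, the function $\Phi(t):=S(x_t)+\int_0^tc(x_v)dv$ is continuous, and

$$\bar S(x_t)=\frac1\varepsilon\int_{t-\varepsilon}^t\Phi(s)ds-\int_0^tc(x_v)dv.$$

Hence $\bar S$ has the invariant derivative

$$D\bar S(\phi)=\frac1\varepsilon\Big[S(\phi_0)-S(\phi_{-\varepsilon})+\int_{-\varepsilon}^0c(\phi_v)dv\Big]-c(\phi_0).$$

From (6) and (7) we obtain

$$0\le\bar S(\phi)\le\int_{-\Delta}^0\omega(|\phi(\theta)|)d\theta,\qquad D\bar S(\phi)\le-c(\phi_0). \tag{8}$$

If $c$ is Lipschitz, so is $\bar S$.

***Part 3:** strictness.* Set

$$V_2(\phi):=\bar S(\phi)+\frac1{2\Delta}\int_{-\Delta}^0(\theta+\Delta)\,\alpha(|\phi(\theta)|)d\theta. \tag{9}$$

Then $V(\phi)>0$ for $\phi\ne0$, $V_2(\phi)\le\int_{-\Delta}^0(\omega+\alpha)(|\phi(\theta)|)d\theta$, and $H+DV_2\le-d$, where

$$d(\phi):=\tfrac12\alpha(|\phi(0)|)+\frac1{2\Delta}\int_{-\Delta}^0\alpha(|\phi(\theta)|)d\theta. \tag{10}$$

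For each $\delta>0$, compactness gives $C>0$ such that both $V_1(x)$ and $(\omega+\alpha)(|x|)$ are at most $\delta+C\alpha(|x|)$ on $\mathbb X$. Therefore $V\le(1+\Delta)(\delta+2Cd)$. It follows that

$$\beta(v):=\min\big\{1,\inf\{d(\phi):V(\phi)\ge v\}\big\}$$

is positive and nondecreasing for $v>0$. The function (1) is then a valid $\gamma$.

Finally, with $R:=\max_{\mathbb X}|x|$, we may replace $\alpha$ at the outset by $s\mapsto R^{-1}\int_0^s\alpha(v)dv$. On $[0,R]$ this function is Lipschitz and no larger than $\alpha$. If $\nabla V_1$ is Lipschitz, then so are $c$ and $V_2$. ■

Theorem 1 shows that, on a compact state set, a long memory is no more useful than one slightly longer than $r$.

### 3.2. A Test on the Delay Group

From now on, the system has discrete delays $\tau=(\tau_1,\dots,\tau_k)\in(0,\infty)^k$:

$$\dot x(t)=F(z(t))+G(z(t))u,\qquad z(t):=\big(x(t),x(t-\tau_1),\dots,x(t-\tau_k)\big). \tag{11}$$

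Here $F$ and $G$ are locally Lipschitz and do not depend on $\tau$, and $r=\max_j\tau_j$. Now $H$ is a continuous function of $z=(z_0,\dots,z_k)$. We write

$$h(z):=H(z)+\alpha(|z_0|),$$

so that $h(z)=0$ whenever $z_0=0$.

The *delay group* $\Gamma(\tau):=\mathbb Z\tau_1+\dots+\mathbb Z\tau_k\subset\mathbb R$ is isomorphic to some $\mathbb Z^e$. For $\xi:\Gamma(\tau)\to\mathbb X$, the *pattern* of $\xi$ at $p$ is

$$\xi[p]:=\big(\xi(p),\xi(p-\tau_1),\dots,\xi(p-\tau_k)\big).$$

Let $B_N\subset\Gamma(\tau)$ correspond to $\{-N,\dots,N\}^e$. Let $\partial B_N$ be the set of $p\in B_N$ with $p-\tau_j\notin B_N$ for some $j$. Then $\#\partial B_N/\#B_N\to0$ as $N\to\infty$.

**Theorem 2.** *For the system (11) and given $V_1$ and $\alpha$, inequality (5) holds for all compactly supported continuous curves in $\mathbb X$ if and only if*

$$\sum_{p\in\Gamma(\tau)}h(\xi[p])\le0\quad\text{for every finitely supported }\xi:\Gamma(\tau)\to\mathbb X. \tag{12}$$

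**Proof.** (**Necessity.**) By mollification and dominated convergence, (5) also holds for compactly supported step functions with values in the convex set $\mathbb X$. Let $\xi$ have finite support $A$. Choose $\eta>0$ smaller than every distance between distinct points of $A\cup\bigcup_j(A-\tau_j)$. Put $x(t):=\xi(p)$ on $[p,p+\eta)$ for $p\in A$, and $x(t):=0$ elsewhere.

For $t\in[p,p+\eta)$ with $p\in A$, the choice of $\eta$ gives $z(t)=\xi[p]$. At all other times $h(z(t))=0$. The integral in (5) thus equals $\eta$ times the sum in (12).

(**Sufficiency.**) Let $x$ be continuous and supported in an interval $I$ of length $\ell$. Let $M$ bound $|h|$ on $x(\mathbb R)^{k+1}$. For $t\in\mathbb R$, set $\xi^t(p):=x(t+p)$ on $B_N$ and $\xi^t(p):=0$ elsewhere.

If $p\in B_N\setminus\partial B_N$, then $\xi^t[p]=z(t+p)$. If $p\notin B_N$, then $h(\xi^t[p])=0$. If $t+p\notin I$, then both $h(\xi^t[p])$ and $h(z(t+p))$ vanish. Hence (12) gives

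$$\sum_{p\in B_N}h(z(t+p))\le2M\sum_{p\in\partial B_N}\mathbf 1_I(t+p).$$

Integrating over $t$ yields $\#B_N\int_{\mathbb R}h(z(t))dt\le2M\ell\,\#\partial B_N$. Letting $N\to\infty$ proves (5). ■

## 4. Dependence on the Delays

Condition (12) does not involve the order or the metric of the real line. This section derives two consequences.

### 4.1. Rational Cones

Define the *relation lattice* and the *rational cone* of $\tau$ by

$$\Lambda(\tau):=\{\lambda\in\mathbb Z^k:\lambda\cdot\tau=0\},\qquad\mathcal R(\tau):=\{\tau'\in(0,\infty)^k:\Lambda(\tau)\subseteq\Lambda(\tau')\}.$$

For commensurate delays, $\mathcal R(\tau)$ is a ray. For rationally independent delays, it is the whole orthant. A set $\mathbb D$ is a union of rational cones exactly when $\tau\in\mathbb D$ implies $\mathcal R(\tau)\subseteq\mathbb D$. The *delay set* of (11) on $\mathbb X$ is the set of all $\tau$ for which a separable CLKF on $\mathbb X$ exists.

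**Theorem 3.** *Let $\mathbb X$ be compact. If (11) admits a separable CLKF on $\mathbb X$ at $\tau$, then it admits a strict one, with the same leading function, at every $\tau'\in\mathcal R(\tau)$. In particular, the delay set is a union of rational cones.*

**Proof.** By Theorems 1 and 2, it suffices to transfer (12) from $\tau$ to $\tau'$. The map $\lambda\cdot\tau\mapsto\lambda\cdot\tau'$ is a well-defined homomorphism of $\Gamma(\tau)$ onto the free abelian group $\Gamma(\tau')$. We may therefore identify $\Gamma(\tau)$ with $\Gamma(\tau')\times\mathbb Z^e$ for some $e\ge0$, in such a way that $\tau_j=(\tau_j',b_j)$. In this proof, $B_N$ is a box in the second factor, and $\partial B_N$ is its boundary with respect to $b_1,\dots,b_k$.

Let $\xi':\Gamma(\tau')\to\mathbb X$ have finite support $A$, and let $\Sigma$ be its sum in (12). Put $\xi(p,q):=\xi'(p)$ for $q\in B_N$, and $\xi(p,q):=0$ otherwise. Consider the sum of $h(\xi[(p,q)])$ over $p$. It equals $\Sigma$ for $q\in B_N\setminus\partial B_N$ and vanishes for $q\notin B_N$. For $q\in\partial B_N$, it is at least $-M\#A$, where $M$ does not depend on $N$. Thus (12) at $\tau$ gives

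$$(\#B_N-\#\partial B_N)\,\Sigma\le M\,\#A\,\#\partial B_N.$$

Letting $N\to\infty$, we conclude that $\Sigma\le0$. ■

Invariance along rays alone is elementary, since $sV_2(\phi(s\,\cdot))$ serves for the delays $s\tau$. Theorem 3 also allows the ratios and the order of the delays to change. For a global CLKF, it applies on every ball.

### 4.2. Commensurate Delays

When $\Gamma(\tau)$ has rank one, no extra memory is needed and $V_2$ can be taken to be one integral.

**Theorem 4.** *Let $\Gamma(\tau)=\sigma\mathbb Z$ with $\sigma>0$, and write $\tau_j=\nu_j\sigma$ and $\nu:=\max_j\nu_j$. Suppose that (11) admits a separable CLKF on $\mathbb X$ with leading function $V_1$ and rate $\alpha$. Suppose also that $\mathbb X$ is compact or $\alpha\in\mathcal K_\infty$. Then there is a locally Lipschitz $W:\mathbb X^\nu\to[0,\infty)$ with $W(0)=0$ such that*

$$H(x,y_{\nu_1},\dots,y_{\nu_k})+W(x,y_1,\dots,y_{\nu-1})-W(y_1,\dots,y_\nu)\le-\tfrac12\alpha(|x|) \tag{13}$$

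*for all $x,y_1,\dots,y_\nu\in\mathbb X$. Consequently,*

$$V_1(\phi(0))+\int_{-\sigma}^0W\big(\phi(\theta),\phi(\theta-\sigma),\dots,\phi(\theta-(\nu-1)\sigma)\big)d\theta \tag{14}$$

*is a separable CLKF on $\mathbb X$ with memory $r$ and rate $\alpha/2$.*

**Proof.** Identify $\Gamma(\tau)$ with $\mathbb Z$. A *chain from* $y\in\mathbb X^\nu$ is a finitely supported $\xi:\mathbb Z\to\mathbb X$ with $\xi(-i)=y_i$ for $1\le i\le\nu$ and $\xi(p)=0$ for $p<-\nu$. Its *value* is

$$\sum_{p\ge0}\big[H(\xi[p])+\tfrac12\alpha(|\xi(p)|)\big].$$

Let $W(y)$ be the supremum of the values of all chains from $y$. The chain that vanishes for $p\ge0$ shows that $W\ge0$.

The quantity $b(y):=-\sum_{p<0}h(\xi[p])$ depends only on $y$, is continuous, and vanishes at $y=0$. By (12), the value of a chain is at most

$$b(y)-\tfrac12\sum_{p\ge0}\alpha(|\xi(p)|).$$

Hence $W\le b$. Moreover, a chain of nonnegative value satisfies $\alpha(|\xi(p)|)\le2b(y)$ for all $p\ge0$.

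For $y$ in a bounded set, the supremum can therefore be restricted, under either hypothesis, to tails $(\xi(p))_{p\ge0}$ with values in a fixed compact set. For a fixed tail, $y$ enters only the first $\nu$ terms of the value, and only through the delayed arguments of $H$. In these arguments $H$ is uniformly Lipschitz on bounded sets. Thus $W$ is Lipschitz on bounded sets.

Now take a chain from $(x,y_1,\dots,y_{\nu-1})$, shift it one step to the right, and insert $y_\nu$ at position $-\nu$. The result is a chain from $y$. Its value is the old value plus $H(x,y_{\nu_1},\dots,y_{\nu_k})+\frac12\alpha(|x|)$. Taking suprema gives (13).

Finally, the invariant derivative of the integral in (14) is the difference of the two values of $W$ in (13), with $x=\phi(0)$ and $y_i=\phi(-i\sigma)$. ■

For one delay, (13) becomes

$$H(x,y)+W(x)-W(y)\le-\tfrac12\alpha(|x|), \tag{15}$$

and $V_1(\phi(0))+\int_{-\tau}^0W(\phi(\theta))d\theta$ is a separable CLKF for every $\tau>0$. Under the hypotheses of Theorem 4, weights, multiple integrals and nonlinear functions of integrals in $V_2$ therefore do not enlarge the class of one-delay systems that satisfy (4).

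## 5. Tiling based Constructions

We now show that Theorem 3 is sharp and that existence is undecidable. Both results use the scalar equation

$$\dot x(t)=-x(t)\,P\big(x(t),x(t-\tau_1),\dots,x(t-\tau_k)\big), \tag{16}$$

where $P:\mathbb R^{k+1}\to[0,\infty)$ is locally Lipschitz.

### 5.1. Properties of the Scalar Equation

The zeros of $P$ will serve as a list of admissible patterns.

**Assumption 1.** There are at most countably many pairwise disjoint compact sets $A_i\subset(0,1]$ and compact sets $\mathcal Z_i\subseteq A_i^{k+1}$ such that

$$\{z:z_0\ne0,\ P(z)=0\}=\bigcup_i\mathcal Z_i.$$

No $\mathcal Z_i$ contains a point of the form $(a,\dots,a)$.

Under this assumption, (16) is GAS for all delays by Lemma 8 in the Appendix. We say that $\mathcal Z_i$ *tiles* $\Gamma(\tau)$ if some $\xi:\Gamma(\tau)\to A_i$ has all its patterns in $\mathcal Z_i$.

**Proposition 5.** *Let Assumption 1 hold, and let $\mathbb X$ be compact.*

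*(i) If some $\mathcal Z_i$ with $A_i\subseteq\mathbb X$ tiles $\Gamma(\tau)$, then (16) has no separable CLKF on $\mathbb X$.*

*(ii) If no $\mathcal Z_i$ tiles $\Gamma(\tau)$, then for every $\delta>0$ there is $C_\delta\ge1$ such that*

$$\#\{p:|\xi(p)|\ge\delta\}\le C_\delta\sum_p\xi(p)^2P(\xi[p]) \tag{17}$$

*for all finitely supported $\xi:\Gamma(\tau)\to\mathbb X$. Moreover, $x^2/2$ is the leading function of a strict separable CLKF on $\mathbb X$ with Lipschitz $V_2$.*

**Proof.** (**First Claim.**) The right-hand side of (16) vanishes on every pattern of a tiling. Hence $H=0$ on these patterns, whatever $V_1$ is. Replace the tiling by zero outside $B_N$. For any $\alpha\in\mathcal K$, its sum in (12) is at least

$$(\#B_N-\#\partial B_N)\,\alpha(\min A_i)-M\,\#\partial B_N,$$

where $M$ bounds $|h|$ on $\mathbb X^{k+1}$. This is positive for large $N$, so Theorems 1 and 2 exclude a separable CLKF.

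(**Second Claim.**) We first show that, for some $N$, every $\xi:\Gamma(\tau)\to\mathbb X$ satisfies

$$|\xi(0)|\ge\delta\quad\Longrightarrow\quad\sum_{p\in B_N}\xi(p)^2P(\xi[p])\ge\frac1N. \tag{18}$$

Otherwise, a subsequence of counterexamples converges pointwise to some $\xi$ with $|\xi(0)|\ge\delta$ and $\xi(p)^2P(\xi[p])=0$ for all $p$. Then $\xi(0)\in A_i$ for some $i$. Whenever $\xi(p)\in A_i$, disjointness forces $\xi[p]\in\mathcal Z_i$, and hence $\xi(p-\tau_j)\in A_i$ for all $j$. By induction, $\xi[-\lambda\cdot\tau]\in\mathcal Z_i$ for every $\lambda$ with nonnegative integer entries.

Let $s:=\tau_1+\dots+\tau_k$. For each $p\in\Gamma(\tau)$, the point $p-ls$ has this form for all large integers $l$. A pointwise limit of a subsequence of the translates $\xi(\cdot-ls)$ is therefore a tiling by $\mathcal Z_i$. This contradiction proves (18).

Summing (18) over the translates of a finitely supported $\xi$ gives (17), with $C_\delta=N\,\#B_N$. Let $\alpha$ be given by (1) with

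$$\beta(v):=\sum_{l\ge1}2^{-l}\,C_{1/l}^{-1}\,\mathbf 1_{[1/l,\infty)}(v).$$

Then (17) yields $\sum_p\alpha(|\xi(p)|)\le\sum_p\xi(p)^2P(\xi[p])$. This is (12) for $V_1(x)=x^2/2$, and Theorems 1 and 2 complete the proof. ■

### 5.2. Realization of Delay Sets

The next theorem is the converse of Theorem 3.

**Theorem 6.** *Let $\mathbb D\subseteq(0,\infty)^k$ be any union of rational cones, possibly empty. There is a $C^\infty$ function $P\ge0$ such that (16) is GAS for all delays and its delay set on every compact state set $\mathbb X$ equals $\mathbb D$.*

**Proof.** If $\mathbb D$ is the whole orthant, take $P=1$. Otherwise, the lattices $\Lambda(\tau)$ with $\tau\notin\mathbb D$ form a nonempty, at most countable family. Choose $\tau^1,\tau^2,\ldots\notin\mathbb D$ so that each of these lattices occurs infinitely often as $\Lambda(\tau^i)$.

Rescaling $\tau^i$ changes neither its lattice nor its membership in $\mathbb D$. All but countably many scale factors achieve $\Gamma(\tau^i)\cap\mathbb Z=\{0\}$, so we assume this property. Define

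$$A_i:=[4^{-i},2\cdot4^{-i}],\qquad\mathcal Z_i:=\{z\in A_i^{k+1}:4^i(z_0-z_j)-\tau^i_j\in\mathbb Z\text{ for }j=1,\dots,k\}.$$

The set $\{0\}\cup\bigcup_i\mathcal Z_i$ is closed. Like every closed subset of a Euclidean space, it is the zero set of a nonnegative $C^\infty$ function $P$. Since $\tau_j^i\notin\mathbb Z$, Assumption 1 holds.

We claim that $\mathcal Z_i$ tiles $\Gamma(\tau)$ if and only if $\tau^i\in\mathcal R(\tau)$. A tiling $\xi$ satisfies

$$4^i\big(\xi(\lambda\cdot\tau)-\xi(0)\big)\equiv\lambda\cdot\tau^i\pmod 1,\qquad\lambda\in\mathbb Z^k.$$

For $\lambda\in\Lambda(\tau)$, this gives $\lambda\cdot\tau^i\in\Gamma(\tau^i)\cap\mathbb Z=\{0\}$. Conversely, suppose that $\Lambda(\tau)\subseteq\Lambda(\tau^i)$. Then

$$\xi(\lambda\cdot\tau):=4^{-i}\big(1+\operatorname{frac}(\lambda\cdot\tau^i)\big)$$

is well defined and is a tiling, where $\operatorname{frac}$ denotes the fractional part. This proves the claim.

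If $\tau\in\mathbb D$, then $\mathcal R(\tau)\subseteq\mathbb D$ contains no $\tau^i$, and Proposition 5(ii) applies. If $\tau\notin\mathbb D$, then $\Lambda(\tau^i)=\Lambda(\tau)$ for arbitrarily large $i$. For one of these indices $A_i\subseteq\mathbb X$, and Proposition 5(i) applies. ■

For two delays and compact $\mathbb X$, the possible delay sets are thus the whole quadrant and the sets $\{\tau:\tau_1/\tau_2\in E\}$, where $E$ is an arbitrary set of positive rationals.

### 5.3. Undecidability

A Wang tile set can be described by an alphabet $\{1,\dots,J\}$ and two relations $E_1,E_2\subseteq\{1,\dots,J\}^2$. It *tiles the plane* if some $w:\mathbb Z^2\to\{1,\dots,J\}$ satisfies $(w(p),w(p-e_j))\in E_j$ for all $p$ and $j=1,2$, where $e_1,e_2$ are the unit vectors. Berger's theorem [15] states that no algorithm decides whether a given tile set tiles the plane.

**Theorem 7.** *Fix $\tau=(1,\sqrt2)$ and $\Delta>\sqrt2$. Consider polynomials $P\ge0$ with rational coefficients for which (16) is GAS for all delays. None of the following properties of (16) can be decided by an algorithm that takes such a $P$ as input:*

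*(i) existence of a separable CLKF on $[-1,1]$;*

*(ii) existence of a separable CLKF on $\mathbb R$;*

*(iii) existence of a CLKF in the sense of [4, Definition 9] with memory $\Delta$.*

**Proof.** We have (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i). From a tile set we compute a polynomial such that (i) fails if the set tiles the plane, and (iii) holds otherwise. If $(a,a)\in E_1\cap E_2$ for some $a$, the set trivially tiles the plane. We may therefore exclude this case.

***Part 1:** the reduction.* With empty products equal to one, put

$$P(z):=\sum_{j=1}^2\ \prod_{(a,b)\in E_j}\Big[\big(z_0-\tfrac aJ\big)^2+\big(z_j-\tfrac bJ\big)^2\Big]. \tag{19}$$

Assumption 1 holds with the single set $A_1=\{1/J,2/J,\dots,1\}$ and $\mathcal Z_1=P^{-1}(0)$. In particular, (16) is GAS for all delays. Since $1$ and $\sqrt2$ form a basis of $\Gamma(\tau)$, the set $\mathcal Z_1$ tiles $\Gamma(\tau)$ exactly when the tile set tiles the plane. In that case, (i) fails by Proposition 5(i).

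***Part 2:** a global functional when there is no tiling.* Let $\delta:=1/(2J)$ and $\mu:=(4J^2)^{-J^2}$. By (19), $P(z)\ge\mu$ whenever $|z_0|\le\delta$ or $z\notin(-2,2)^3$. Let $\bar P:=\min\{P,\mu\}$, and let $\Pi$ be the projection onto $[-2,2]$, acting on each coordinate. Then $\bar P(\Pi z)=\bar P(z)$, and $\bar P$ has the same zeros as $P$.

Apply (17) to $\bar P$ on $[-2,2]$. Treating the points with $|\xi(p)|\ge\delta$ and $|\xi(p)|<\delta$ separately, we get

$$\kappa\sum_p\xi(p)^2\le\sum_p\xi(p)^2\bar P(\xi[p]),\qquad\kappa:=(4C_\delta+\mu^{-1})^{-1}\le\mu<1.$$

So the equation with $\bar P$ satisfies (12) on $[-2,2]$, with $V_1(x)=x^2/2$ and $\alpha(s)=\kappa s^2$. By Theorem 2, Parts 1 and 2 of the proof of Theorem 1 apply, with $c=z_0^2(\kappa-\bar P(z))$ and $\omega(s)=s^2$. They give a Lipschitz functional $\bar S$ satisfying (8).

For a real-valued history $\phi$ on $[-\Delta,0]$, set $\tilde S(\phi):=\bar S(\Pi\circ\phi)$ and $z:=(\phi(0),\phi(-1),\phi(-\sqrt2))$. Then $\tilde S$ is Lipschitz, and $0\le\tilde S(\phi)\le\int_{-\Delta}^0\phi(\theta)^2d\theta$. Its invariant derivative satisfies

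$$D\tilde S(\phi)=D\bar S(\Pi\circ\phi)\le(\Pi z_0)^2\big(\bar P(z)-\kappa\big)\le z_0^2\big(P(z)-\kappa\big).$$

The last step uses $\bar P\le P$, together with $\bar P(z)=\mu\ge\kappa$ when $\Pi z_0\ne z_0$.

Define $V_2$ by (9), with $\tilde S$ in place of $\bar S$. It is locally Lipschitz, and

$$\tfrac12\phi(0)^2\le V(\phi)\le\tfrac12\phi(0)^2+\tfrac32\int_{-\Delta}^0\phi(\theta)^2d\theta.$$

For the original equation, $H=-z_0^2P(z)$. With $d$ as in (10), we therefore have

$$H+DV_2\le-d\le-\frac{\kappa}{3\Delta}V$$

on all histories. Since $V(\phi)>0$ for $\phi\neq0$, property (iii) holds with $\gamma(v)=\kappa v/(4\Delta)$. ■

### 5.4. Further Discussion

The proof of Theorem 7 shows that the problem remains undecidable when $V_1(x)=x^2/2$ is prescribed. The equations (16) are borderline cases, because $x^2/2$ is always a nonstrict Lyapunov function for them. The theorem concerns exact existence, and makes no claim about deciding it up to a tolerance.

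The restrictions found here rest on two features of Definition 2. The derivative of $V_2$ ignores the continuation of the history, and (4) is imposed on all histories. They do not apply to functionals with cross terms between $\phi(0)$ and the past, to functionals containing $\dot\phi$, or to inequalities imposed only on segments of solutions.

## 6. Application to Linear Systems

The following examples show that the tests are informative for linear dynamics as well. Nonquadratic functionals are allowed throughout, and $\mathbb X$ is any closed ball centered at the origin.

### 6.1. A Delayed Double Integrator

Consider $\dot x_1(t)=x_2(t-\tau)$, $\dot x_2(t)=u$, with $0$ in the interior of $\mathbb U$. The variable $w(t):=x_1(t)+\int_{t-\tau}^tx_2(s)ds$ satisfies $\dot w=x_2$. Hence $u=-w-x_2$ is stabilizing, and it is admissible near the origin. Nevertheless, there is no separable CLKF for any $\tau>0$.

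Suppose there were one. By (15),

$$H(x,x)<0,\qquad H(x,y)+H(y,x)<0\qquad\text{for all nonzero }x,y\in\mathbb X. \tag{20}$$

Choose $\ell>0$ with $\{V_1\le\ell\}\subset\mathbb X$. Let $x^+$ maximize and $x^-$ minimize $x_1$ on this set. Both points are nonzero. They satisfy $\partial_2V_1(x^\pm)=0$ and $\pm\partial_1V_1(x^\pm)\ge0$, since otherwise a descent direction of $V_1$ would improve the extremum. Thus

$$H(x^\pm,y)=\partial_1V_1(x^\pm)\,y_2.$$

The first inequality in (20) forces $\pm\partial_1V_1(x^\pm)>0$ and $x_2^+<0<x_2^-$. Then $H(x^+,x^-)$ and $H(x^-,x^+)$ are both positive, contradicting the second inequality.

### 6.2. Two Orthogonal Couplings

Let $O_1,O_2$ be orthogonal $2\times2$ matrices, and consider

$$\dot x(t)=-2x(t)+O_1x(t-\tau_1)+O_2x(t-\tau_2).$$

The operators $(T_j\xi)(p):=O_j\xi(p-\tau_j)$ are invertible isometries of $\ell^2(\Gamma(\tau),\mathbb R^2)$. For $V_1(x)=|x|^2$ and finitely supported $\xi$,

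$$\sum_pH(\xi[p])=-\mathcal E(\xi),\qquad\mathcal E(\xi):=\|\xi-T_1\xi\|_2^2+\|\xi-T_2\xi\|_2^2.$$

If $T$ is a product of $l$ factors $T_j^{\pm1}$, the triangle inequality gives $\|\xi-T\xi\|_2\le l\sqrt{\mathcal E(\xi)}$. Hence (12) holds, with a quadratic rate, as soon as some such product acts pointwise as a nontrivial rotation.

First, let $O_j$ be the rotation through $\vartheta_j$, where $\vartheta_1,\vartheta_2,\pi$ are rationally independent. A characteristic root with $\operatorname{Re}s\ge0$ would satisfy $|s+2|\le2$, so $s=0$. This is impossible because $O_1+O_2-2I$ is invertible. The system is thus exponentially stable for all delays.

If $0\neq\lambda\in\Lambda(\tau)$, then $T_1^{\lambda_1}T_2^{\lambda_2}$ is a nontrivial pointwise rotation, and a separable CLKF exists. If $\Lambda(\tau)=\{0\}$, take a nonzero $v\in\mathbb X$ and put $\xi(\lambda\cdot\tau):=O_1^{\lambda_1}O_2^{\lambda_2}v$. The right-hand side of the system vanishes on every pattern of $\xi$, and $|\xi|=|v|$. The argument of Proposition 5(i) then excludes a separable CLKF. So one exists exactly when $\tau_1/\tau_2$ is rational.

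Second, let $O_1=\operatorname{diag}(1,-1)$, and let $O_2$ exchange the coordinates. Then $T_1T_2T_1^{-1}T_2^{-1}=-I$, so a separable CLKF exists for all delays. For $\tau_1\neq\tau_2$, however, none has the form

$$V_1(\phi(0))+\sum_{j=1}^2\int_{-\tau_j}^0W_j(\phi(\theta))d\theta$$

with continuous $W_j$. Indeed, the right-hand side of the system vanishes at $(x,O_1x,O_2x)$, so (4) would give

$$\sum_{j=1}^2\big[W_j(x)-W_j(O_jx)\big]\le-\alpha(|x|).$$

Both matrices permute the four points $(\pm s,0),(0,\pm s)$. Summing over these points for small $s>0$ gives $0\le-4\alpha(s)$, which is false. The reduction to Krasovskii's form therefore does not extend from one delay to two.

## 7. Conclusion

For compact input sets and compact convex state sets, we characterized the systems that admit a separable CLKF. With discrete delays, the possible delay sets are exactly the unions of rational cones. With one delay, a single integral suffices. With two incommensurate delays, existence is undecidable already for scalar polynomial equations. We leave open whether (12) is sufficient on all of $\mathbb R^n$ for incommensurate delays, and what the corresponding test is for the separable barrier functionals of [4].

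## Appendix A. Technical Lemma

**Lemma 8.** *Let $P\ge0$ be locally Lipschitz, with $P(a,\dots,a)>0$ for all $a\ne0$. Then (16) is GAS for every delay vector.*

**Proof.** For $t\ge0$, we have $x(t)=x(0)\exp\big(-\int_0^tP(z(s))ds\big)$. Hence solutions exist for all $t\geq0$ and keep their sign, and $|x(t)|$ is nonincreasing.

Fix $0<\delta<R$. By compactness, there is $\eta>0$ such that $|z_0|P(z)\ge\eta$ whenever $\delta\le|z_0|\le R$ and $|z_j-z_0|\le\eta$ for all $j$. Suppose that $|x(0)|\le R$, $t\ge0$ and $|x(t+2r)|\ge\delta$. On $[t,t+2r]$, either $|x|$ drops by more than $\eta$, or $x$ varies by at most $\eta$. In the second case, $|x|$ decreases at a rate of at least $\eta$ on $[t+r,t+2r]$.

In both cases, $|x|$ drops by at least $\eta\min\{1,r\}$. The time needed to reach $[-\delta,\delta]$ is therefore bounded uniformly over all solutions with $|x(0)|\le R$. Together with $|x(t)|\le|x(0)|$, this gives a $\mathcal{KL}$ estimate. ■
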